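# Constraint Nondegeneracy in Bounded Semidefinite Programs and Chordality of Systems with a Prescribed Diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Qi says that a graph $G$ is chordal exactly when constraint nondegeneracy holds at all positive semidefinite completions of all $G$-partial positive definite matrices. We extend it from prescribed entries to arbitrary linear equations on a real positive semidefinite matrix. Call such a system *regular* if all feasible points are nondegenerate whenever the Slater condition holds. For systems with bounded feasible sets, we prove that regularity is equivalent to each of the following: (a) for every feasible right-hand side, one step of facial reduction makes all feasible points nondegenerate; (b) under the Slater condition, nondegeneracy holds with a modulus, measured at the analytic center, that depends only on the order of the matrix; (c) under the Slater condition, the equations of the analytic center have only one real solution. For systems that prescribe the diagonal, together with any further linear equations, regularity is equivalent to the existence of a perfect elimination basis. This last characterization fails for general bounded systems.

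**Key words:** Chordal graph, constraint nondegeneracy, facial reduction, matrix completion, semidefinite programming.

**AMS subject classifications.** 90C22, 90C31, 15A83

## 1 Introduction

Constraint nondegeneracy is a generic property in semidefinite programming (SDP) [1], and it governs the stability of solutions and multipliers [13]. It implies the Slater condition but is usually much stronger. It is also harder to verify in advance, since it refers to a solution that is not yet known. It is therefore useful to know for which constraints the Slater condition already guarantees it.

Qi [10, Thm. 3.7] answered this question for matrix completion, where the diagonal of a matrix and the entries on the edges of a graph $G$ are prescribed. A partial matrix of this kind is *$G$-partial positive definite* if its fully specified principal submatrices are positive definite. Qi's theorem says that all positive semidefinite completions of all such partial matrices are nondegenerate if and only if $G$ is chordal. For chordal graphs, partial positive definiteness is the Slater condition [8, Thm. 7].

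We study the same question for general constraints

$$\mathcal C_b:=\{X\succeq 0 \mid \mathcal A(X)=b\},\qquad \mathcal A(X):=(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle)^T, \tag{1}$$

where $A_1,\dots,A_m\in\mathcal S^n$ are linearly independent. Put $L:=\operatorname{span}\{A_1,\dots,A_m\}$. We call $b$ a *Slater vector* if $\mathcal C_b$ contains a positive definite matrix. We call $L$ *regular* if every point of $\mathcal C_b$ is nondegenerate for every Slater vector $b$.

Our first result, Theorem 3.4, assumes only that $L$ contains a positive definite matrix, which means that the sets $\mathcal C_b$ are bounded. It gives three characterizations of regularity. In particular, regularity also controls the right-hand sides for which the Slater condition fails: one step of facial reduction [4] removes all degeneracy.

The second result needs a notion of chordality for $L$. A subspace $Q\subseteq\mathbb R^n$ is a *clique* of $L$ if $xx^T\in L$ for all $x\in Q$. A basis $f_1,\dots,f_n$ of $\mathbb R^n$ is a *perfect elimination basis* if each subspace

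$$\{Zf_k \mid Z\in L,\ Zf_1=\dots=Zf_{k-1}=0\},\qquad k=1,\dots,n, \tag{2}$$

is a clique. We call $L$ *chordal* if it has such a basis. Theorem 4.6 states:

> If the constraints prescribe the diagonal of $X$ in some basis, then $L$ is regular if and only if it is chordal.

The other constraints are arbitrary. Qi's theorem is the case in which they prescribe entries.

The closest later work on nondegeneracy that we know of concerns prescribed entries. Sekiguchi and Tanigawa [12] allow complex completions and determine the Zariski closure of the degenerate data for cycle-completable graphs. Drusvyatskiy, Pataki and Wolkowicz [6] showed that one facial reduction step restores the Slater condition on chordal graphs, and Tanigawa [14] proved the converse.

For general constraints, Blekherman, Sinn and Velasco [3] extended the completion theorem of [8] by classifying the spectrahedral cones generated by rank-one matrices. That property does not imply regularity (Example 5.3). The elimination structure itself is not new. Versions of it appear as linearly joined subspace arrangements [7], as intertwinings of matrix cones [9], and as block Cholesky structures [5]. Our contribution is to derive it from nondegeneracy. The main step is to prove that regularity passes to limits containing a positive definite matrix.

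Section 2 translates regularity into a condition on ranges. Section 3 treats bounded systems, and Section 4 treats systems with a prescribed diagonal. Section 5 gives a stability consequence and examples, and Section 6 concludes.

**Notation.** $\mathcal S^n$ is the space of real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the Frobenius norm. We write $L_+$ for the cone of positive semidefinite elements of $L$, $\operatorname{ran}Z$ for the range of $Z$, and $Z^\dagger$ for its Moore–Penrose inverse. For a subspace $V$, $Z|_V$ is the restriction of the quadratic form $Z$ to $V$, and

$$L|_V:=\{Z|_V\mid Z\in L\},\qquad L_V:=\{Z\in L\mid \operatorname{ran}Z\subseteq V\}.$$

Both are regarded as spaces of symmetric matrices on $V$.

## 2 Constraint Nondegeneracy and the Slater Condition

**Definition 2.1** ([1], [10, Def. 2.1]) *A point $X\in\mathcal C_b$ is nondegenerate if $\mathcal A$ maps the largest subspace of the tangent cone of $\mathcal S^n_+$ at $X$ onto $\mathbb R^m$.*

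The following tests are standard.

**Lemma 2.2** *Let $X\in\mathcal C_b$.*

*(a) $X$ is nondegenerate if and only if no nonzero $Z\in L$ satisfies $ZX=0$.*

*(b) $b$ is a Slater vector if and only if no nonzero $Y\in L_+$ satisfies $YX=0$.*

**Proof.** The subspace in Definition 2.1 is $\{H\mid H|_{\ker X}=0\}$, and its orthogonal complement is $\{Z\mid ZX=0\}$. This gives (a).

If $X+L^\perp$ misses the positive definite cone, separation gives a nonzero $Y\in L_+$ with $\langle Y,X\rangle\le0$, and hence $YX=0$. Conversely, such a $Y$ is orthogonal to all of $\mathcal C_b$, so $b$ is not a Slater vector. □

**Lemma 2.3** *$L$ is regular if and only if*

$$\text{for each nonzero } Z\in L \text{ there is a nonzero } Y\in L_+ \text{ with } \operatorname{ran}Y\subseteq\operatorname{ran}Z. \tag{3}$$

**Proof.** Under (3), $ZX=0$ implies $YX=0$. By Lemma 2.2, a degenerate point then excludes the Slater condition.

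Conversely, let $L$ be regular, let $Z\in L$ be nonzero, and let $\Pi$ be the orthogonal projector onto $\ker Z$. Then $\Pi$ is degenerate, so $\mathcal A(\Pi)$ is not a Slater vector. Lemma 2.2(b) supplies $Y$. □

By (3), regularity is preserved by congruences $L\mapsto TLT^T$ with $T$ invertible. It also passes from $L$ to every $L_V$.

Suppose $L$ contains a positive definite matrix and $b$ is a Slater vector. Then $\mathcal C_b$ is compact, and the determinant has a unique maximizer $X_b$ on it, the *analytic center*. It is the only positive definite solution of

$$\mathcal A(X)=b,\qquad X^{-1}\in L. \tag{4}$$

## 3 Constraint Nondegeneracy and Facial Reduction

Nondegeneracy at a single point is an open condition and can be lost in a limit. Regularity, which involves all right-hand sides, behaves differently. The penalization below is of the kind used to prove convergence of subdifferentials, as in [2]. Subspaces are said to converge when their orthogonal projectors do.

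**Lemma 3.1** *Suppose that regular subspaces $L_k$ converge to $L$, and that $L$ contains a positive definite matrix. Then $L$ is regular.*

**Proof.** Choose $H_k\in L_k$ converging to a positive definite $H\in L$. After congruences by $H_k^{-1/2}$ and $H^{-1/2}$, we may assume that all the spaces contain $I$.

We verify (3) for a nonzero $Z_0\in L$. If $Z_0$ is nonsingular, take $Y=I$. Otherwise let $\Pi$ be the orthogonal projector onto $\ker Z_0$, let $d$ be its rank, and let $j$ be the number of negative eigenvalues of $Z_0$. Number eigenvalues increasingly.

For $Z$ near $Z_0$ and a small circle $\Gamma$ about $0$,

$$\lambda_{j+1}(Z)+\dots+\lambda_{j+d}(Z)=\frac1{2\pi i}\oint_\Gamma \zeta\operatorname{tr}\big((\zeta I-Z)^{-1}\big)\,d\zeta .$$

This function is analytic, with value $0$ and gradient $\Pi$ at $Z_0$. Since $\langle\Pi,Z_0\rangle=0$, there are $c>0$ and a closed ball $B$ centered at $Z_0$ on which

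$$\lambda_{j+1}(Z)\le \tfrac1d\langle\Pi,Z\rangle+c\|Z-Z_0\|^2.$$

The continuous function

$$\varphi(Z):=\lambda_{j+1}(Z)-\tfrac1d\langle\Pi,Z\rangle-(c+1)\|Z-Z_0\|^2$$

therefore satisfies $\varphi(Z_0)=0$ and $\varphi(Z)\le-\|Z-Z_0\|^2$ on $B$.

For large $k$, let $Z_k$ maximize $\varphi$ over $L_k\cap B$. The spaces $L_k$ contain points converging to $Z_0$, so $\varphi(Z_k)\to0$. Hence $Z_k\to Z_0$ and $\mu_k:=\lambda_{j+1}(Z_k)\to0$.

For large $k$, the point $Z_k$ is interior to $B$, and $Z_k-\mu_kI$ is a nonzero element of $L_k$. By (3), some $Y_k\in(L_k)_+$ of norm one vanishes on $E_k:=\ker(Z_k-\mu_kI)$. The matrix $Z_k+tY_k$ equals $\mu_kI$ on $E_k$ and preserves $E_k^\perp$. For small $|t|$, its eigenvalues on $E_k^\perp$ do not cross $\mu_k$. Thus $\lambda_{j+1}(Z_k+tY_k)=\mu_k$ for small $|t|$.

Differentiating $\varphi(Z_k+tY_k)$ at its local maximum $t=0$ gives

$$\tfrac1d\langle\Pi,Y_k\rangle=-2(c+1)\langle Z_k-Z_0,Y_k\rangle\longrightarrow0.$$

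Any accumulation point $Y$ of $(Y_k)$ lies in $L_+$, has norm one, and satisfies $Y\Pi=0$. This proves (3). □

We apply the lemma to limits obtained by scaling, as in the construction of initial ideals. Fix an orthogonal decomposition $\mathbb R^n=U_0\oplus U_1\oplus U_2$, in which summands may be zero. Write $Z=(Z_{ij})_{0\le i,j\le2}$ in blocks. Let $Z^{(p)}$ keep the blocks with $i+j=p$ and have zeros elsewhere. Define

$$L^{(p)}:=\{Z^{(p)}\mid Z\in L,\ Z^{(q)}=0\text{ for all }q>p\},\qquad \widehat L:=\bigoplus_{p=0}^4L^{(p)}.$$

For $D_t:=\operatorname{Diag}(I,tI,t^2I)$ we have $D_tZD_t=\sum_pt^pZ^{(p)}$. Choose a basis of each $L^{(p)}$, and lift its elements to $L$ as in the definition. The lifts form a basis of $L$. A lift $Z$ at level $p$ satisfies $t^{-p}D_tZD_t\to Z^{(p)}$. Consequently

$$D_tLD_t\longrightarrow\widehat L\qquad(t\to\infty). \tag{5}$$

**Lemma 3.2** *Let $L$ be regular and contain a positive definite matrix. Let $Y\in L_+$ and $V:=\ker Y$.*

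*(a) $L|_V$ is regular.*

*(b) Every positive semidefinite $C\in L|_V$ equals $Y'|_V$ for some $Y'\in L_+$.*

**Proof.** Let $Z\in L$ satisfy $C:=Z|_V\succeq0$. Take

$$U_0:=\operatorname{ran}Y,\qquad U_1:=\operatorname{ran}C\subseteq V,\qquad U_2:=\ker C\subseteq V.$$

Then $Z_{11}\succ0$ and $Z^{(3)}=Z^{(4)}=0$. If $H\in L$ is positive definite, $\widehat L$ contains

$$Z^{(2)}+s\,(Y+H^{(4)}), \tag{6}$$

which is positive definite for large $s$. By (5) and Lemma 3.1, $\widehat L$ is regular.

For (a), take $Z=0$. Then $U_2=V$, and $L|_V=L^{(4)}=\widehat L_V$ is regular. We prove (b) in three steps.

*Step 1. The space $M:=L^{(0)}\oplus L^{(2)}\oplus L^{(4)}$ is regular.* Let $J:=\operatorname{Diag}(I,-I,I)$. The map $W\mapsto JWJ$ preserves $\widehat L$, and its fixed space is $M$. For nonzero $W\in M$, choose a nonzero $F\in\widehat L_+$ with $\operatorname{ran}F\subseteq\operatorname{ran}W$. Since $\operatorname{ran}W$ is invariant under $J$, the matrix $F+JFJ$ verifies (3) in $M$.

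*Step 2. The space $M$ splits.* Each $W\in M$ is block diagonal, $W=W'\oplus W''$, where $W'$ acts on $U_1$ and $W''$ acts on $U_0\oplus U_2$. Changing the sign of $W^{(2)}$ defines an involution $\sigma$ of $M$. With $K:=\operatorname{Diag}(I,-I)$ on $U_0\oplus U_2$,

$$\sigma(W'\oplus W'')=(-W')\oplus KW''K.$$

In particular, $\sigma$ preserves inclusions between ranges of elements of $M$.

Let $E$ generate an extreme ray of $M_+$. By Step 1 there is a nonzero $F\in M_+$ with $\operatorname{ran}F\subseteq\operatorname{ran}\sigma(E)$. Then $\operatorname{ran}\sigma(F)\subseteq\operatorname{ran}E$, so $E\pm\varepsilon\sigma(F)\in M_+$ for small $\varepsilon$. Extremality gives $\sigma(F)=\alpha E$ with $\alpha\ne0$, that is,

$$-F'=\alpha E',\qquad KF''K=\alpha E''.$$

All of $E',E'',F',F''$ are positive semidefinite. Hence $E'=0$ if $\alpha>0$, and $E''=0$ if $\alpha<0$.

The space $M$ contains the positive definite matrix (6). It is therefore spanned by $M_+$, and hence by the extreme rays of $M_+$. It follows that $W'\oplus0\in M$ for every $W\in M$.

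*Step 3. Lifting $C$.* Apply Step 2 to $W=Z^{(2)}$. The matrix whose only nonzero block is $Z_{11}$ belongs to $M$, and hence to $L^{(2)}$. So some $\widetilde Z\in L$ satisfies

$$\widetilde Z_{11}=Z_{11},\qquad \widetilde Z_{02}=0,\quad \widetilde Z_{12}=0,\quad \widetilde Z_{22}=0.$$

For large $s$, the matrix $Y':=\widetilde Z+sY$ is positive definite on $U_0\oplus U_1$ and vanishes on $U_2$. Thus $Y'\in L_+$ and $Y'|_V=C$. □

The next lemma will be used for the equations (4).

**Lemma 3.3** *Let $L$ be regular and $Z\in L$. Suppose that $\langle Z^\dagger,Y\rangle>0$ for every nonzero $Y\in L_+$ with $\operatorname{ran}Y\subseteq\operatorname{ran}Z$. Then $Z\succeq0$.*

**Proof.** We use induction on the rank of $Z$, the case $Z=0$ being trivial. Work on $\operatorname{ran}Z$, where $Z$ is invertible, and choose $Y$ by (3). The matrix $Y^{1/2}Z^{-1}Y^{1/2}$ has positive trace. Write its largest eigenvalue as $1/t$, with $t>0$. Then $Z_1:=Z-tY$ has smaller rank than $Z$, and $tYZ^{-1}Y\preceq Y$. For $y=Z_1u$,

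$$y^TZ^{-1}y=u^T(Z-2tY+t^2YZ^{-1}Y)u\le u^TZ_1u=y^TZ_1^\dagger y.$$

So $Z_1$ also satisfies the hypothesis. By induction $Z_1\succeq0$, and hence $Z=Z_1+tY\succeq0$. □

If all matrices in $\mathcal C_b$ have range in $V$, the constraints can be rewritten as $X|_V\succeq0$ and $\langle A_i|_V,X|_V\rangle=b_i$. After deleting redundant equations, we call this the *system reduced to $V$*. Its constraint matrices span $L|_V$.

**Theorem 3.4** *For each $n$ there is a constant $\gamma_n>0$ such that, whenever $L\subseteq\mathcal S^n$ contains a positive definite matrix, the following are equivalent.*

*(i) For every Slater vector $b$, every point of $\mathcal C_b$ is nondegenerate.*

*(ii) Whenever $\mathcal C_b\ne\emptyset$, there is $Y\in L_+$ such that $YX=0$ for all $X\in\mathcal C_b$ and the system reduced to $\ker Y$ is nondegenerate at every feasible point.*

*(iii) For every Slater vector $b$, every $X\in\mathcal C_b$ and every $Z\in L$,*

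$$\operatorname{tr}(ZXZX_b)\ge\gamma_n\operatorname{tr}(ZX_bZX_b).$$

*(iv) For every Slater vector $b$, the analytic center is the only nonsingular $X\in\mathcal S^n$ satisfying (4).*

**Proof.** (i)⇒(ii). For $Y\in L$, the value $\langle Y,X\rangle$ is constant on $\mathcal C_b$. Choose $Y\in L_+$ of largest rank for which this value is zero, and put $V:=\ker Y$. Suppose that $X\in\mathcal C_b$ is degenerate for the reduced system. By Lemmas 2.2(a) and 3.2(a), some nonzero positive semidefinite $C\in L|_V$ annihilates $X|_V$. Lift $C$ to $Y'\in L_+$ by Lemma 3.2(b). Then $\langle Y+Y',X\rangle=0$, and $Y+Y'$ has larger rank than $Y$. This is a contradiction.

(ii)⇒(i). For a Slater vector, the matrix $Y$ in (ii) must be zero.

(i)⇒(iii). Consider all triples $(L',X,Z)$ such that $L'\subseteq\mathcal S^n$ is regular and

$$I\in L',\qquad X\succeq0,\qquad X-I\in L'^\perp,\qquad Z\in L',\qquad\|Z\|=1.$$

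These conditions force $\operatorname{tr}X=n$, so by Lemma 3.1 the triples form a compact set. The function $\operatorname{tr}(ZXZ)$ is positive on it by Lemma 2.2(a). Let $\gamma_n$ be its minimum. Then (iii) follows by taking the space $X_b^{1/2}LX_b^{1/2}$, the point $X_b^{-1/2}XX_b^{-1/2}$, and the normalization of $X_b^{1/2}ZX_b^{1/2}$.

(iii)⇒(i). The inequality shows that $ZX=0$ implies $Z=0$.

(i)⇒(iv). If $X$ satisfies (4), then $\langle X,Y\rangle=\langle X_b,Y\rangle>0$ for every nonzero $Y\in L_+$. Lemma 3.3, applied to $X^{-1}$, gives $X\succ0$. Hence $X=X_b$.

(iv)⇒(i). Both conditions are invariant under congruence, so assume $I\in L$. Suppose that (3) fails for $Z$, which must then be indefinite. Let $\Pi$ be the orthogonal projector onto $\ker Z$. By Lemma 2.2(b), $\mathcal A(\Pi)$ is a Slater vector. The Slater vectors form an open set, and $(I+tZ)^{-1}\to\Pi$ as $t\to\infty$. For large $t$, the matrix $(I+tZ)^{-1}$ therefore solves (4) for a Slater vector, although it is not positive definite. This contradicts (iv). □

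By Lemma 2.2, the reduced system in (ii) satisfies the Slater condition. Qi's example [10, Ex. 3.8] shows that nondegeneracy can fail on a chordal graph when the data are only partially positive semidefinite. Condition (ii) says that one facial reduction step always removes such failures.

## 4 Constraint Nondegeneracy and Chordality

The sufficiency of chordality is Qi's elimination argument [10, Lem. 3.3], written without coordinates.

**Proposition 4.1** *A chordal space $L$ is regular, and every element of $L_+$ is a sum of rank-one elements of $L_+$.*

**Proof.** Let $Z\in L$ be nonzero, and let $k$ be the first index with $z:=Zf_k\ne0$. By (2), $zz^T\in L_+$, which proves (3). If $Z\succeq0$, then $Z-zz^T/(f_k^Tz)$ lies in $L_+$ and has smaller rank. Induction gives the second assertion. □

For the converse, put

$$\mathcal X(L):=\{x\mid xx^T\in L\}.$$

The constraints prescribe the diagonal in some basis exactly when $\mathcal X(L)$ spans $\mathbb R^n$. In that case $L$ contains a positive definite matrix. We call $L$ *admissible* if it is regular and $\mathcal X(L)$ spans the underlying space.

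We proceed by projecting from points of $\mathcal X(L)$, a classical method for varieties of minimal degree (see [3, 7]). Lemma 3.2 makes this method available here.

**Lemma 4.2** *Let $L$ be admissible, and let $R$ be spanned by vectors in $\mathcal X(L)$. Let $\Pi$ be the orthogonal projector onto $V:=R^\perp$. Then $L|_V$ is admissible and $\mathcal X(L|_V)=\Pi\mathcal X(L)$.*

**Proof.** By induction on $\dim R$, it suffices to treat $R=\mathbb Rw$ with $w\in\mathcal X(L)$ a unit vector. Clearly $\Pi\mathcal X(L)\subseteq\mathcal X(L|_V)$. Together with Lemma 3.2(a), this proves admissibility.

Let $c\in\mathcal X(L|_V)$, and lift $cc^T$ to $Y'\in L_+$ by Lemma 3.2(b). Positive semidefiniteness forces

$$Y'=(c+tw)(c+tw)^T+sww^T$$

for some $t\in\mathbb R$ and $s\ge0$. Since $ww^T\in L$, we get $c+tw\in\mathcal X(L)$. □

**Lemma 4.3** *Let $L$ be admissible.*

*(a) Let $w\in\mathcal X(L)$ be nonzero, and let $Q'$ be a clique of $L|_{w^\perp}$. Then $\mathcal X(L)\cap(Q'+\mathbb Rw)$ is the union of two cliques, possibly equal, one of which contains $w$.*

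*(b) $\mathcal X(L)$ is a finite union of subspaces. In particular, $L$ has finitely many maximal cliques.*

**Proof.** (a) A vector $x$ lies in $\mathcal X(L)$ exactly when $x^TNx=0$ for all $N\in L^\perp$. Since $w^TNw=0$, for $c\in Q'$ we have

$$(c+tw)^TN(c+tw)=q_N(c)+t\,g_N(c), \tag{7}$$

where $q_N$ is a quadratic form and $g_N$ is a linear form on $Q'$. By Lemma 4.2, for each $c\in Q'$ there is a number $t(c)$ for which (7) vanishes for all $N$. Thus $q_N$ vanishes wherever $g_N$ does.

If $g_N=0$, then (7) vanishes identically. If this holds for all $N$, then $Q'+\mathbb Rw$ is a clique and we are done.

If $g_N\ne0$, then $q_N=-g_Nh_N$ for a linear form $h_N$, and $h_N(c)=t(c)$ whenever $g_N(c)\ne0$. Any two of the forms $h_N$ therefore agree outside two hyperplanes, so they all equal one form $h$. The equations become $g_N(c)(t-h(c))=0$. Their solution set is

$$\{c+h(c)w\mid c\in Q'\}\ \cup\ \{c+tw\mid c\in Q',\ t\in\mathbb R,\ g_N(c)=0\text{ for all }N\}.$$

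(b) Use induction on the dimension, the zero-dimensional case being trivial. Fix a nonzero $w\in\mathcal X(L)$. By Lemma 4.2 and induction, $\mathcal X(L|_{w^\perp})$ is a union of finitely many cliques $Q_i'$. The spaces $Q_i'+\mathbb Rw$ cover $\mathcal X(L)$, so (a) gives the first assertion. The second follows because a real subspace contained in a finite union of subspaces lies in one of them. □

The next two lemmas replace the existence of a simplicial vertex in a chordal graph.

**Lemma 4.4** *Let $L\subseteq\mathcal S^n$ be admissible, and let $Q\ne\mathbb R^n$ be a clique. There is a nonzero $f\perp Q$ such that $\{x\in\mathcal X(L)\mid f^Tx\ne0\}$ is contained in a single clique.*

**Proof.** We use induction on $n$. If $\mathbb R^n$ is a clique, any nonzero $f\perp Q$ works. This covers $n=1$.

Otherwise we may enlarge $Q$ to a maximal clique, which is nonzero and proper. By Lemma 4.3(b), some nonzero $w\in Q$ lies in no other maximal clique. Put $V:=w^\perp$. Then $Q\cap V$ is a clique of the admissible space $L|_V$, and $Q\cap V\ne V$.

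By induction there are a nonzero $f\in V$ orthogonal to $Q\cap V$, and a clique $Q'$ of $L|_V$ containing every $c\in\mathcal X(L|_V)$ with $f^Tc\ne0$. Note that $f\perp Q$.

Every $x\in\mathcal X(L)$ with $f^Tx\ne0$ projects into $Q'$, so it lies in one of the two cliques of Lemma 4.3(a). The clique containing $w$ is contained in $Q$ by the choice of $w$, and so is orthogonal to $f$. Hence all these $x$ lie in the other clique. □

**Lemma 4.5** *Let $L$ be admissible, $f\ne0$ and $H:=f^\perp$. Suppose that $\mathcal X(L)\setminus H$ is contained in a clique $Q$. Then $L_H$ is admissible, and $Zf\in Q$ for every $Z\in L$.*

**Proof.** Since $\mathbb R^n=Q+\operatorname{span}(\mathcal X(L)\cap H)$, we have

$$H=(Q\cap H)+\operatorname{span}(\mathcal X(L)\cap H)=\operatorname{span}(\mathcal X(L)\cap H).$$

The space $L_H$ is regular, so it is admissible.

Extend a basis of $Q\cap H$ to a basis of $H$ by vectors of $\mathcal X(L)$. Add a vector $y\in Q\setminus H$ to obtain a basis of $\mathbb R^n$. Suppose that $Zf\notin Q$ for some $Z\in L$. Then the expansion of $Zf$ has a nonzero coefficient at some basis vector $w\in H\setminus Q$.

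Let $R$ be the span of the basis vectors other than $w$ and $y$. Let $\Pi$ be the orthogonal projector onto the plane $V:=R^\perp$, which contains $f$. The vectors $\bar w:=\Pi w$ and $\bar y:=\Pi y$ form a basis of $V$.

The matrices $\bar w\bar w^T$ and $\bar y\bar y^T$ belong to $L|_V$ and map $f$ into $\mathbb R\bar y$. On the other hand, $(Z|_V)f=\Pi Zf\notin\mathbb R\bar y$. So $L|_V$ has dimension three and contains every symmetric matrix on $V$.

By Lemma 4.2, some $x\in\mathcal X(L)$ has $\Pi x=\bar y+\bar w$. Then $f^Tx=f^Ty\ne0$, so $x\in Q\subseteq R+\mathbb Ry$. This gives $\Pi x\in\mathbb R\bar y$, a contradiction. □

We can now state the extension of [10, Thm. 3.7].

**Theorem 4.6** *Suppose that the constraints (1) prescribe the diagonal in some basis, that is, $\mathcal X(L)$ spans $\mathbb R^n$. Then conditions (i)–(iv) of Theorem 3.4 are equivalent to*

*(v) $L$ has a perfect elimination basis.*

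**Proof.** Proposition 4.1 gives (v)⇒(i). For the converse we use induction on $n$, the zero-dimensional case being trivial. Apply Lemma 4.4 to the clique $\{0\}$, and call the resulting vector $f_1$. By Lemma 4.5, $\{Zf_1\mid Z\in L\}$ is a clique, and $L_H=\{Z\in L\mid Zf_1=0\}$ is admissible on $H=f_1^\perp$. By induction, $L_H$ has a perfect elimination basis $f_2,\dots,f_n$. Cliques of $L_H$ are cliques of $L$, so $f_1,\dots,f_n$ is a perfect elimination basis of $L$. □

For a graph $G$, let $L(G)$ consist of the symmetric matrices whose off-diagonal entries vanish outside the edges of $G$.

**Corollary 4.7** *$L(G)$ is regular if and only if $G$ is chordal.*

**Proof.** A chordal graph has a perfect elimination ordering [11]. The coordinate vectors in that order form a perfect elimination basis.

Conversely, let $L(G)$ be regular, and let $f$ be the first vector of a perfect elimination basis. Choose a vertex $v$ with $f_v\ne0$. For each neighbor $u$ of $v$, the vector $(e_ue_v^T+e_ve_u^T)f$ has a nonzero $u$th entry. So the clique $\{Zf\mid Z\in L(G)\}$ contains a vector $x$ that is nonzero at all neighbors of $v$. Since $xx^T\in L(G)$, these neighbors are pairwise adjacent. Regularity passes to induced subgraphs, so every nonempty induced subgraph has such a vertex. This excludes induced cycles of length at least four. □

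Together with [8, Thm. 7], this recovers Qi's theorem. It also closes a gap in the proof of [10, Thm. 3.6]. For an induced cycle $(1,\dots,k)$, that proof uses a completion whose kernel is spanned by $e_1-e_{k-1}$ and $e_2-e_k$. When $k\ge5$, this completion is nondegenerate: the nonedges $(1,k-1)$, $(2,k)$ and $(2,k-1)$ force every $Z\in L(G)$ with range in that kernel to vanish.

Regularity can be tested without finding an elimination basis. Define

$$\mathcal P(L):=\{P\in\mathcal S^n\mid ZPZ\in L\text{ for all }Z\in L\}.$$

This is the solution space of the linear conditions $A_iPA_j+A_jPA_i\in L$.

Suppose that $I\in L$ and $P\in\mathcal P(L)$. By polarization, $L$ is invariant under $\Delta(Z):=PZ+ZP$, so it contains all powers of $P$. Moreover $P^2\in\mathcal P(L)$, because

$$2ZP^2Z=\big(\Delta(Z)PZ+ZP\Delta(Z)\big)-\Delta(ZPZ)\in L. \tag{8}$$

**Corollary 4.8** *If $L$ contains all diagonal matrices, its regularity can be decided with a number of arithmetic operations polynomial in $n$.*

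**Proof.** Start with $V=\mathbb R^n$. While $V\ne\{0\}$, solve for a nonzero $P\in\mathcal P(L_V)$, acting on $V$. Reject if there is none, and otherwise replace $V$ by the kernel of $P$ in $V$. Accept when $V=\{0\}$. There are at most $n$ rounds of Gaussian elimination. In every round $L_V$ contains the identity of $V$, because the projector onto $\ker P$ is a polynomial in $P$.

If $L$ is regular, it is chordal by Theorem 4.6. By Proposition 4.1, the projector onto $V$ is a sum of rank-one elements of $L_+$. Hence $L_V$ is admissible, and so chordal. The first vector $f$ of its elimination basis gives $ff^T\in\mathcal P(L_V)$, so the procedure never rejects.

Suppose the procedure accepts, and let $Z\in L$ be nonzero. In the first round with $ZP\ne0$ we have $Z\in L_V$. By (8), $ZP^2Z$ verifies (3). □

The hypothesis of Theorem 4.6 cannot be weakened to boundedness, even if pivots of higher rank are allowed.

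**Example 4.9** Let $L$ consist of the complex Hermitian matrices of order five whose first row is real and which satisfy $Z_{jk}=0$ for $j\in\{2,3\}$, $k\in\{4,5\}$. Identifying $\mathbb C^5$ with $\mathbb R^{10}$ makes $L$ a subspace of $\mathcal S^{10}$ containing $I$. We claim that $L$ is regular but $\mathcal P(L)=\{0\}$.

Let $Z\in L$ be nonzero. Suppose the complex span $S$ of its second and third columns is nonzero. If $S$ contains a nonzero $y$ with $y_1=0$, then $yy^*\in L$. Otherwise $S=\mathbb Cy$ with $y_1=1$, and the two columns are $Z_{12}y$ and $Z_{13}y$. Say $Z_{12}\ne0$. Then $y_2=Z_{22}/Z_{12}$ is real, hence so is $Z_{23}=Z_{13}y_2$, and hence so is $y_3=Z_{32}/Z_{12}$. Again $yy^*\in L$. The fourth and fifth columns are treated in the same way. If all four columns vanish, $Z$ is semidefinite. Thus (3) holds.

Now suppose that $\mathcal P(L)\ne\{0\}$. By (8) it contains a nonzero $P\in L_+$, and $P_{kk}>0$ for some $k$. Congruence by real invertible diagonal matrices of order five preserves $L$, and hence $\mathcal P(L)$. Taking a limit gives $e_ke_k^*\in\mathcal P(L)$. So $zz^*\in L$ whenever $z$ is the $k$th column of an element of $L$. This fails for $k=1$ with $z=e_2+e_4$, and for $k=2$ with $z=e_1+ie_3$. The other values of $k$ are symmetric to $k=2$.

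## 5 Stability Implications

Consider the nearest matrix problem

$$\min\ \tfrac12\|X-C\|^2\quad\text{s.t.}\quad X\in\mathcal C_b. \tag{9}$$

Qi [10, Sect. 4] proved its stability for completions on chordal graphs. The same argument applies to all regular systems, and to no others.

**Corollary 5.1** *If $L$ is regular, the Karush–Kuhn–Tucker (KKT) point of (9) is strongly regular in Robinson's sense for every Slater vector $b$ and every $C\in\mathcal S^n$. If $L$ is not regular, the multipliers fail to be unique for some Slater vector $b$ and some $C$.*

**Proof.** By [13, Thm. 4.1], constraint nondegeneracy and the strong second-order sufficient condition at a local minimizer imply strong regularity of the KKT point. The second-order condition holds in (9), since the constraints are linear and the Hessian of the objective is the identity.

If (3) fails for $Z$, let $\Pi$ be the orthogonal projector onto $\ker Z$. Take the Slater vector $b=\mathcal A(\Pi)$ and $C=2\Pi-I$. For small $|\varepsilon|$, the matrix $S_\varepsilon:=I-\Pi-\varepsilon Z$ satisfies

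$$\Pi-C=\varepsilon Z+S_\varepsilon,\qquad S_\varepsilon\succeq0,\qquad S_\varepsilon\Pi=0.$$

So $\Pi$ solves (9) and has infinitely many multipliers. □

When the diagonal is prescribed, chordality of $L$ is therefore the exact condition for this stability.

**Example 5.2** (Covariances with portfolios) Let $u_1,\dots,u_k\in\operatorname{span}\{e_1,e_2\}$ be pairwise linearly independent, and let $n=k+2$. Prescribe the diagonal of a covariance matrix $X$, the entry $X_{12}$, and the covariances $u_j^TXe_{j+2}$. Then $e_n,\dots,e_1$ is a perfect elimination basis, so the system is regular.

The maximal cliques are $\operatorname{span}\{e_1,e_2\}$ and the planes $\operatorname{span}\{u_j,e_{j+2}\}$. The first meets the others in $k$ different lines. In a space $L(G)$ the maximal cliques are coordinate subspaces, so a plane contains at most two such lines. For $k\ge3$, no change of basis turns this system into a completion problem.

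**Example 5.3** (Equal correlations) Let $n=3$, and impose $X_{11}=X_{22}=X_{33}=1$ and $X_{12}=X_{13}=X_{23}$. Here $L=\{Z\mid Z_{12}+Z_{13}+Z_{23}=0\}$. Since $L$ is a hyperplane, $\dim L_V\ge2$ whenever $\dim V\ge2$, so every extreme ray of $L_+$ has rank one. This is the generalization of completability studied in [3].

Nevertheless $L$ is not regular. The identity and the all-ones matrix are both feasible, and the latter is annihilated by

$$(e_1-e_2)(e_1-e_2)^T-(e_1-e_3)(e_1-e_3)^T\in L.$$

Completability and nondegeneracy, which are equivalent for graphs, thus differ for general constraints.

## 6 Conclusion

For bounded systems, nondegeneracy under the Slater condition is automatically uniform, and it extends to all feasible data after one facial reduction step. When the diagonal is prescribed, the systems with this property are exactly those with a perfect elimination basis. Two questions remain open here. The constant $\gamma_n$ comes from compactness, and we have no explicit bound for it. We also have no structural description of all bounded regular systems. Example 4.9 shows that such a description needs more than elimination with fixed pivots.

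## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M.L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Programming 77 (1997), pp. 111–128.

[2] H. Attouch, *Variational Convergence for Functions and Operators*, Pitman, Boston, 1984.

[3] G. Blekherman, R. Sinn, and M. Velasco, *Do sums of squares dream of free resolutions?*, SIAM J. Appl. Algebra Geom. 1 (2017), pp. 175–199.

[4] J.M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl. 83 (1981), pp. 495–530.

[5] A. Chojecki, P. Graczyk, H. Ishi, and B. Kołodziejek, *A new class of colored Gaussian graphical models with explicit normalizing constants*, arXiv:2601.16945, 2026.

[6] D. Drusvyatskiy, G. Pataki, and H. Wolkowicz, *Coordinate shadows of semidefinite and Euclidean distance matrices*, SIAM J. Optim. 25 (2015), pp. 1160–1178.

[7] D. Eisenbud, M. Green, K. Hulek, and S. Popescu, *Small schemes and varieties of minimal degree*, Amer. J. Math. 128 (2006), pp. 1363–1389.

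[8] R. Grone, C.R. Johnson, E.M. Sá, and H. Wolkowicz, *Positive definite completions of partial Hermitian matrices*, Linear Algebra Appl. 58 (1984), pp. 109–124.

[9] R. Hildebrand, *Spectrahedral cones generated by rank 1 matrices*, J. Global Optim. 64 (2016), pp. 349–397.

[10] H.-D. Qi, *Positive semidefinite matrix completions on chordal graphs and constraint nondegeneracy in semidefinite programming*, Linear Algebra Appl. 430 (2009), pp. 1151–1164.

[11] D.J. Rose, *Triangulated graphs and the elimination process*, J. Math. Anal. Appl. 32 (1970), pp. 597–609.

[12] Y. Sekiguchi and S. Tanigawa, *Matrix completion discriminants*, arXiv:2610.21341, 2026.

[13] D.F. Sun, *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications*, Math. Oper. Res. 31 (2006), pp. 761–776.

[14] S. Tanigawa, *Singularity degree of the positive semidefinite matrix completion problem*, SIAM J. Optim. 27 (2017), pp. 986–1009.
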